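# HIDDEN DEGENERACY OF DATA AUGMENTATION PROCEDURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data augmentation (DA) procedure that mixes badly for large sample size $n$ is usually exposed by a projection of the parameter, fixed in advance, which the chain fails to move. We ask whether such a degenerate projection must exist, and how slow the procedure can be when none does. We consider stationary chains, i.i.d. data and a regular observed model on a bounded parameter set. The answers depend on the vector fields along which the augmented model has finite Fisher information. If $\ell\ge1$ rounds of Lie brackets of these fields span all directions, then every degenerate Lipschitz projection is constant and $o(n^\ell)$ iterations suffice. This bound is optimal for every family of fields that needs $\ell$ rounds. If the fields span a proper distribution of constant rank and the steps across it are of size $1/n$, then the distribution is integrable and a degenerate projection exists locally. As an application, we give latent regression models with three parameters and no nonconstant degenerate projection, for which the number of iterations needed is arbitrarily close to linear in $n$ on the power scale.

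**Mathematics Subject Classification.** 65C40, 62F15, 53C17.

**Keywords and phrases.** Markov chain Monte Carlo, local degeneracy, non-regular model, Lie bracket.

## 1. Introduction

This paper concerns failures of data augmentation (DA) procedures that no fixed function of the parameter exposes.

The convergence of DA procedures for large sample size $n$ is well understood in several particular models; see [1, 6, 17] for binary regression. A general framework is due to Kamatani. When the augmented model is regular, the procedure is locally consistent, which means that the number of iterations needed does not grow with $n$ [8]. When it is not regular, that number may grow, and for a mixture model its order was obtained from a diffusion limit in [7].

To detect the second situation, [9] looks for a projection $\varphi$ such that the stationary chain satisfies
$$\sqrt n\,\bigl(\varphi(\theta_1)-\varphi(\theta_0)\bigr)=o_{\mathbb P_n}(1),\tag{1.1}$$
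where $\mathbb P_n$ averages over the prior and the data. In the cumulative probit model, the cutpoints have this property under the DA procedure. Under parameter expansion their trajectories look satisfactory, but their ratios still satisfy (1.1). In both cases the right projection reveals the failure. It is natural to ask whether there always is a right projection.

Consider the following regression, whose noise vanishes at an unknown origin $a$:
$$U=a+T,\qquad W=\alpha+\beta U+T^2\zeta.\tag{1.2}$$
Here $T\sim\mathrm{Gamma}(\kappa,1)$ and $\zeta\sim N(0,1)$ are independent, $2<\kappa<4$ is known, and $\theta=(a,\alpha,\beta)$. The pair $y=(U,W)$ is latent, and we observe $x=(1\{U\le2\},1\{W\le0\})$. The DA procedure iterates
$$\begin{cases}\textbf{simulate } y^i\,|\,x^i,\theta\quad(i=1,\dots,n),\\ \textbf{simulate } \theta\,|\,x_n,y_n.\end{cases}\tag{1.3}$$
We will see that it needs at least of order $n^{4/\kappa-1}$ iterations, and that only constant Lipschitz functions satisfy (1.1).

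The reason is geometric. The augmented model has finite information for two motions: moving $a$, and rotating the regression line about its point with abscissa $a$. The chain makes almost no other move, so it is slow. But the two motions do not commute, and no nonconstant function is invariant under both.

Our general results assume a regular observed model on a bounded parameter set (Assumption 2.1). Let $V_0$ be spanned by smooth vector fields along which the augmented model has finite information, and put $V_{k+1}=V_k+[V_k,V_k]$.

1. If $V_0$ has constant rank less than $d=\dim\theta$ and the steps across $V_0$ are $O_{\mathbb P_n}(1/n)$, then a degenerate projection exists locally (Theorem 2.6). This is the step size found in [9].
2. If $V_\ell=\mathbb R^d$ almost everywhere, with $\ell\ge1$, then $o(n^\ell)$ iterations suffice (Theorem 2.7). Nothing is assumed about the augmented model in the other directions.
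3. If $V_\ell=\mathbb R^d$ on the closed parameter set and $V_{\ell-1}\ne\mathbb R^d$ on an open subset, then no sequence $o(n^\ell)$ is a bound for all augmentations (Theorem 3.2).

Suppose, in particular, that the fields are analytic, the steps are asymptotically tangent to $V_0$, and no nonconstant projection is degenerate even locally. Then the procedure is locally consistent for $d\le2$. For $d\ge3$ it needs $o(n^{d-2})$ iterations, and this is optimal (Corollary 2.8 and Example 3.3).

Several ideas come from elsewhere. Gaining directions by commutators goes back to Hörmander [4], and following them by repeated small loops is standard in control theory [14]. Lebeau and Michel [12] study random walks along bracket-generating fields. Their target is fixed, and the order of their spectral gap does not depend on the brackets. The little $o$ in our bound reflects the fact that Lipschitz maps from the Heisenberg group to Hilbert space collapse the centre; see [11, 16]. The construction in Section 3.2 is modelled on Assouad's embedding [2].

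Section 2 contains the general theory. Section 3 treats (1.2) and proves optimality. Section 4 gives some remarks, and Appendix A proves a geometric lemma.

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $\rho=n^{-1/2}$, and $|K|$ for the Lebesgue measure of a set $K$. Vector fields are smooth and compactly supported in $\mathbb R^d$; explicit fields are cut off outside a neighbourhood of the closed parameter set. The flow of $X$ is $e^{tX}$.

## 2. Hidden degeneracy

### 2.1. Definitions

Let $\Theta\subset\mathbb R^d$ be bounded, open and convex, with a prior density that is continuous and positive on $\bar\Theta$. The augmented model $Q_\theta$ has a jointly measurable density $q_\theta(x,y)$ with respect to a product $\mu\otimes\nu$ of $\sigma$-finite measures on standard Borel spaces. The observed model $P_\theta$ has density $p_\theta(x)=\int q_\theta(x,y)\,\nu(dy)>0$.

Under $\mathbb P_n$, we draw $\theta_0$ from the prior and then $(x_n,y_n)=(x^i,y^i)_{i\le n}$ from $Q_{\theta_0}^{\otimes n}$. We draw $\theta_1$ from the posterior given $(x_n,y_n)$, and continue by (1.3). The chain $(\theta_m)$ is stationary given $x_n$. Throughout, the observed model is regular in the following sense.

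**Assumption 2.1.** We have $H(P_\theta,P_{\theta'})\le C|\theta-\theta'|$. There are $\bar\Theta$-valued statistics $u_n(x_n)$ such that, with $s_m=\sqrt n(\theta_m-u_n)$, each moment of $|s_0|$ is bounded in $n$. The density $w_n$ of $s_0$ given $x_n$ satisfies
$$\sup_{|s|\le R}|w_n(s)-\phi_{\Sigma(u_n)}(s)|=o_{\mathbb P_n}(1)\qquad(R>0).$$
Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density, and $\Sigma(\cdot)$ is continuous and positive definite on $\bar\Theta$.

For bounded continuous $f$, put $I^n_M(f)=M^{-1}\sum_{m<M}f(s_m)$ and $I^n(f)=\int fw_n$. The next definition follows [7, 9], except that we also localize degeneracy to open sets.

**Definition 2.2** (Local properties). A sequence $r_n\ge1$ is an *order* of the procedure if $I^n_{M_n}(f)-I^n(f)=o_{\mathbb P_n}(1)$ for every bounded continuous $f$ whenever $M_n/r_n\to\infty$. The procedure is *locally consistent* if $r_n=1$ is an order. A Lipschitz function $\varphi:\Theta\to\mathbb R$ is *degenerate on* an open set $O\subset\Theta$ if (1.1) holds on the event $\{\theta_0\in O\}$.

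Given $x_n$, the transition operator $\mathcal P$ is a positive self-adjoint contraction on $L^2$ of the posterior [13]. Let $|f|\le1$ and $f_n(\theta)=f(\sqrt n(\theta-u_n))-I^n(f)$. The autocovariance $c_n(m)=\langle f_n,\mathcal P^mf_n\rangle$ is nonincreasing with values in $[0,1]$. Hence
$$c_n(M)\le\mathbb E_n\bigl[(I^n_M(f)-I^n(f))^2\,\big|\,x_n\bigr]\le c_n(m)+2m/M.\tag{2.1}$$

Fix a finite family $\mathcal B_0$ of vector fields, and set
$$\mathcal B_{k+1}=\mathcal B_k\cup\{[Z,Z']:Z,Z'\in\mathcal B_k\},\qquad V_k(\theta)=\operatorname{span}\{Z(\theta):Z\in\mathcal B_k\}.$$
The sequence $(V_k)$ is the derived flag. We measure the step across $V_0$ by
$$\Delta_n=\operatorname{dist}\bigl(\theta_1-\theta_0,V_0(\theta_0)\bigr).$$

**Definition 2.3** (Regular fields). A field $X$ is *regular* if, for each compact $K\subset\Theta$,
$$\int_KH^2(Q_\theta,Q_{e^{tX}\theta})\,d\theta=O(t^2)\qquad(t\to0).$$
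The procedure is *split along* $\mathcal B_0$ if all fields in $\mathcal B_0$ are regular and $\sqrt n\Delta_n=o_{\mathbb P_n}(1)$.

Regularity says that the augmented Fisher information along $X$ is locally integrable.

### 2.2. Degenerate projections

Let $L_\theta$ be the law of $\theta_1$ given $\theta_0=\theta$. It is the image of $Q_\theta^{\otimes n}$ under a kernel that does not depend on $\theta$. So the total variation distance between $L_\theta$ and $L_{\theta'}$ is at most $\sqrt nH(Q_\theta,Q_{\theta'})$. For disjoint sets $A,A'$ this gives
$$1\le L_\theta(A^c)+L_{\theta'}(A'^c)+\sqrt n\,H(Q_\theta,Q_{\theta'}).\tag{2.2}$$

**Proposition 2.4.** *Let the fields in $\mathcal B_0$ be regular, let $\varphi$ be Lipschitz, and let $O\subset\Theta$ be open and connected.*

(i) *If $\varphi$ is degenerate on $O$, then $\nabla\varphi\perp V_k$ almost everywhere on $O$ for every $k$. In particular, $\varphi$ is constant on $O$ if $V_\ell=\mathbb R^d$ almost everywhere for some $\ell$.*

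(ii) *If the procedure is split along $\mathcal B_0$ and $\nabla\varphi\perp V_0$ almost everywhere on $O$, then $\varphi$ is degenerate on $O$.*

*Proof.* (i) Fix $X\in\mathcal B_0$, a compact $K\subset O$, and $t,\epsilon>0$. Put
$$\theta'=e^{t\rho X}\theta,\qquad A_\theta=\{v:\sqrt n|\varphi(v)-\varphi(\theta)|\le\epsilon\}.$$
Degeneracy gives $\int_OL_\theta(A_\theta^c)\,d\theta\to0$. At almost every $\theta$ with $t|X\varphi(\theta)|>2\epsilon$, the sets $A_\theta$ and $A_{\theta'}$ are disjoint for large $n$. By (2.2), regularity and Fatou's lemma,
$$|\{\theta\in K:t|X\varphi(\theta)|>2\epsilon\}|\le C_Kt.$$
Let $\epsilon\to0$ and then $t\to0$. We obtain $X\varphi=0$ almost everywhere on $O$. If $Z\varphi=Z'\varphi=0$, then $[Z,Z']\varphi=0$ as a distribution, and hence almost everywhere because $\varphi$ is Lipschitz. Induction gives (i).

(ii) The function $\varphi$ is almost surely differentiable at $\theta_0$, whose law does not depend on $n$. Also $\sqrt n(\theta_1-\theta_0)=s_1-s_0$ is tight. So the left side of (1.1) equals $\sqrt n\,\nabla\varphi(\theta_0)\cdot(\theta_1-\theta_0)+o_{\mathbb P_n}(1)$. On $\{\theta_0\in O\}$ the first term is bounded by $C\sqrt n\Delta_n$. □

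For fields $X,Y$, define the loop
$$\Psi_t=e^{tY}\circ e^{tX}\circ e^{-tY}\circ e^{-tX}=\mathrm{id}+t^2[X,Y]+O(t^3).$$
If both fields are regular, the triangle inequality bounds the Hellinger distance between the two ends of the loop by $O(t)$ in mean square. In fact it is smaller.

**Lemma 2.5.** *Let $X,Y$ be regular, let $K\subset\Theta$ be compact, and put $F(\theta)=\sqrt{q_\theta}$. As $t\to0$, the quotient $(F\circ e^{tX}-F)/t$ converges in $L^2(K;L^2(\mu\otimes\nu))$, and*
$$\int_KH^2(Q_\theta,Q_{\Psi_t\theta})\,d\theta=o(t^2).$$

*Proof.* Let $G=\chi F$, where $\chi\in C_c^\infty(\Theta)$ equals one near $K$. Composition with $e^{tX}$ and with $e^{tY}$ defines strongly continuous groups $\mathsf A_t$ and $\mathsf B_t$ on the Hilbert space $L^2(\mathbb R^d;L^2(\mu\otimes\nu))$. Regularity gives $\|\mathsf A_tG-G\|=O(t)$. In a reflexive space this implies that $G$ is in the domain of the generator [3, Sect. II.5]. This proves the first claim, and the same holds for $\mathsf B_t$.

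Thus $(\mathsf B_t-1)G=tG'+o(t)$ for some $G'$. Strong continuity gives $(\mathsf A_t-1)(\mathsf B_t-1)G=o(t)$, and likewise with the factors exchanged. Subtracting, we get
$$\|G\circ e^{tY}\circ e^{tX}-G\circ e^{tX}\circ e^{tY}\|=o(t).$$
Compose on the right with $e^{-tY}\circ e^{-tX}$, whose Jacobian tends to one. □

**Theorem 2.6.** *Let the fields in $\mathcal B_0$ be regular, and suppose that $n\Delta_n=O_{\mathbb P_n}(1)$. Then $V_0$ is involutive on every open set where it has constant rank. If that rank is less than $d$, each point of the set has a neighbourhood on which some smooth $\varphi$ with $\nabla\varphi\ne0$ is degenerate.*

*Proof.* Suppose that involutivity fails. Then there are $X,Y\in\mathcal B_0$, a smooth compactly supported $\omega\perp V_0$, and a closed ball $K\subset\Theta$ on which $|\omega\cdot[X,Y]|\ge b>0$. Put
$$A_\theta=\{v:\ \sqrt n|v-\theta|\le R,\ \ n|\omega(\theta)\cdot(v-\theta)|\le R\}.$$
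By tightness, we can fix $R$ so that $\limsup_n\int_\Theta L_\theta(A_\theta^c)\,d\theta<|K|/4$.

Choose $t$ with $t^2b>2R$, and let $\theta'=\Psi_{t\rho}\theta$. Uniformly in $\theta\in K$ and $v\in A_\theta$,
$$n\,\omega(\theta')\cdot(v-\theta')=n\,\omega(\theta)\cdot(v-\theta)-t^2\,\omega(\theta)\cdot[X,Y](\theta)+O(\rho).$$
So $A_\theta$ and $A_{\theta'}$ are disjoint for large $n$. Integrate (2.2) over $K$. By Lemma 2.5 the Hellinger term tends to zero, and we get $|K|\le|K|/2+o(1)$, a contradiction.

The last claim follows from the Frobenius theorem and Proposition 2.4(ii). □

### 2.3. Order of the DA procedure

The brackets that rule out degenerate projections also limit how slow the procedure can be.

**Theorem 2.7.** *Let the fields in $\mathcal B_0$ be regular, and suppose that $V_\ell=\mathbb R^d$ almost everywhere on $\Theta$. If $\ell=0$, the procedure is locally consistent. If $\ell\ge1$, it has an order $r_n=o(n^\ell)$.*

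The case $\ell=0$ is a version of Theorem 1 of [8].

*Proof.* Fix a continuous $f$ with $|f|\le1$. Let $m=m_n$ tend to infinity if $\ell=0$, and let $m=\lceil\epsilon n^\ell\rceil$ with fixed $\epsilon>0$ if $\ell\ge1$. We will prove that $c_n(m)=o_{\mathbb P_n}(1)$. The idea is to show that $\mathcal P^mf_n$ is almost invariant under local translations.

*Step 1. Two inequalities.* Let $\bar Q_\theta$ be the law of $y_n$ given $(x_n,\theta)$. Let $g(x_n,y_n)$ be a version of $\mathbb E_n[\mathcal P^{m-1}f_n(\theta_0)\,|\,x_n,y_n]$ with $|g|\le2$. Write $h(\theta)$ and $\sigma^2(\theta)$ for the mean and variance of $g$ under $\bar Q_\theta$. Then $h=\mathcal P^mf_n$, and the spectral theorem gives
$$\mathbb E_n[\sigma^2(\theta_0)\,|\,x_n]=\langle f_n,\mathcal P^{2m-1}(1-\mathcal P)f_n\rangle\le1/m.\tag{2.3}$$

Put $D=D(\theta,\theta')=H(\bar Q_\theta,\bar Q_{\theta'})$. We use the Hellinger form of the information inequality (see [5]). Integrate $g-h(\theta)$ against $\bar Q_\theta-\bar Q_{\theta'}$ and factor the difference of the densities as a difference of squares. The Cauchy–Schwarz inequality yields
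$$|h(\theta)-h(\theta')|\le D\bigl(\sigma(\theta)+\sigma(\theta')+|h(\theta)-h(\theta')|\bigr).$$
Consequently
$$|h(\theta)-h(\theta')|\le2D\bigl(\sigma(\theta)+\sigma(\theta')\bigr)+4\cdot1\{D>1/2\}.\tag{2.4}$$

In any normed space, the distance between $v/\|v\|$ and $v'/\|v'\|$ is at most $2\|v-v'\|/\|v\|$. Since $H^2$ is subadditive over products, we obtain
$$D^2(\theta,\theta')\le\sum_{i=1}^n\frac4{p_\theta(x^i)}\int\Bigl(\sqrt{q_\theta(x^i,y)}-\sqrt{q_{\theta'}(x^i,y)}\Bigr)^2\nu(dy).\tag{2.5}$$

*Step 2. Localization.* The set $\{\theta\in\Theta:V_\ell(\theta)=\mathbb R^d\}$ is open and has full measure. Fix a compact subset $K$ of it, and a compact neighbourhood $K'\subset\Theta$ of $K$. If $R_n\to\infty$ slowly enough, the event
$$E_n=\{u_n\in K,\ \ w_n(s)\ge\tfrac12\phi_{\Sigma(u_n)}(s)\text{ for }|s|\le R_n\}$$
differs from $\{u_n\in K\}$ by an event of vanishing probability.

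Define a measure $\lambda_R$ on pairs $(x_n,\theta)$ by
$$\int G\,d\lambda_R=\mathbb E_n\Bigl[1_{E_n}\int_{|s|\le R}G(x_n,u_n+\rho s)\,ds\Bigr].$$
Its mass is bounded in $n$. Let $G\ge0$, and let $\Xi$ be a nonrandom diffeomorphism with $\|\Xi-\mathrm{id}\|_{C^1}\le C\rho$, acting on the variable $\theta$. For fixed $R$ and large $n$,
$$\int G\,d\lambda_R\le C_R\,\mathbb E_n[G(x_n,\theta_0);\theta_0\in K'],\qquad\int G\circ\Xi\,d\lambda_R\le2\int G\,d\lambda_{R+C}.\tag{2.6}$$
In particular, $\int\sigma^2d\lambda_R=O(1/m)$ by (2.3).

Define $\Gamma_R(\Xi)=\int|h\circ\Xi-h|\,d\lambda_R$. Suppose that all the compositions $\Xi_i\circ\dots\circ\Xi_N$ are within $C\rho$ of the identity in $C^1$. Then telescoping and (2.6) give
$$\Gamma_R(\Xi_1\circ\dots\circ\Xi_N)\le2\sum_i\Gamma_{R+C}(\Xi_i).\tag{2.7}$$
Similarly, $\Gamma_R(\Xi^{-1})\le2\Gamma_{R+C}(\Xi)$ for a suitable $C$.

*Step 3. Regular flows.* Let $X\in\mathcal B_0$ and $t\in\mathbb R$. We claim that
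$$\int_{S_n}|h\circ e^{t\rho X}-h|\,d\lambda_R=\begin{cases}O(m^{-1/2})&\text{for any sets }S_n,\\ o(m^{-1/2})&\text{if }\lambda_R(S_n)\to0.\end{cases}\tag{2.8}$$

Put
$$J_\tau(x,\theta)=\frac4{\tau^2p_\theta(x)}\int\Bigl(\sqrt{q_{e^{\tau X}\theta}(x,y)}-\sqrt{q_\theta(x,y)}\Bigr)^2\nu(dy).$$
By Lemma 2.5, as $\tau\to0$, the function $J_\tau$ converges to some $J$ in $L^1$ of the law of $(x^1,\theta_0)$ restricted to $\theta_0\in K'$. Write $\bar J_\tau$ and $\bar J$ for the averages over $x^1,\dots,x^n$.

Cut the flow into $N$ pieces of duration $\tau=t\rho/N$. By (2.5), each piece has $D^2\le t^2N^{-2}\bar J_\tau$. Apply (2.4) to each piece, bounding the indicator by $4D^2$, and use (2.6) and the Cauchy–Schwarz inequality. The indicators contribute $O(1/N)$ in total. Letting $N\to\infty$ with $n$ fixed, we bound the left side of (2.8) by
$$Cm^{-1/2}\sup\Bigl\{\Bigl(\int_S\bar J\,d\lambda_{R'}\Bigr)^{1/2}:\lambda_{R'}(S)\le2\lambda_R(S_n)\Bigr\},$$
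where $C$ and $R'$ do not depend on $n$. For every $b>0$, (2.6) gives
$$\int_S\bar J\,d\lambda_{R'}\le b\,\lambda_{R'}(S)+C_{R'}\,\mathbb E_1[(J(x^1,\theta_0)-b)_+;\theta_0\in K'].$$
The last term does not depend on $n$ and vanishes as $b\to\infty$. This proves (2.8).

*Step 4. Loops.* Let $X,Y\in\mathcal B_0$. By (2.5), (2.6) and Lemma 2.5,
$$\int D^2(\theta,\Psi_\rho\theta)\,d\lambda_R\le Cn\int_{K'}H^2(Q_\theta,Q_{\Psi_\rho\theta})\,d\theta\to0.$$
So the set $S_n=\{D(\theta,\Psi_\rho\theta)>1/2\}$ satisfies $\lambda_R(S_n)\to0$.

Outside $S_n$, (2.4) and the Cauchy–Schwarz inequality bound the integral of $|h\circ\Psi_\rho-h|$ by $o(m^{-1/2})$. On $S_n$, follow the four sides of the loop and apply the second case of (2.8) to the successive images of $S_n$. Together these give, for every $R$,
$$\Gamma_R(\Psi_\rho)=o(m^{-1/2}).\tag{2.9}$$

*Step 5. Higher brackets.* In this step, error terms for maps are understood in every $C^j$ norm. We claim that for $k\ge1$, $Z\in\mathcal B_k$ and $t>0$ there are diffeomorphisms $\Xi_n$ such that
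$$\Xi_n=\mathrm{id}+\rho\,(tZ+o(1)),\qquad\Gamma_R(\Xi_n)=o(\rho^{-k}m^{-1/2})\quad\text{for every }R.\tag{2.10}$$

Suppose that $\Xi=\mathrm{id}+\rho(Z+o(1))$ and $\Xi'=\mathrm{id}+\rho(Z'+o(1))$. Taylor's formula gives $\Xi'\circ\Xi-\Xi\circ\Xi'=\rho^2([Z,Z']+o(1))$. Hence
$$\Psi:=\Xi'\circ\Xi\circ(\Xi\circ\Xi')^{-1}=\mathrm{id}+\rho^2([Z,Z']+o(1)).$$
By the discrete Gronwall inequality, $\Psi^i=\mathrm{id}+O(\rho)$ uniformly in $i\le N=\lfloor t/\rho\rfloor$. Summing the increments gives $\Psi^N=\mathrm{id}+\rho(t[Z,Z']+o(1))$. By (2.7),
$$\Gamma_R(\Psi^N)\le2t\rho^{-1}\Gamma_{R+C}(\Psi).$$

For $k=1$, claim (2.10) now follows from (2.9) for brackets, and from (2.8) for members of $\mathcal B_0$. To pass from $k$ to $k+1$, note that the cost of $\Psi$ is bounded through (2.7) by the costs of its four factors. This proves (2.10).

By the choice of $m$, we conclude that $\Gamma_R(\Xi_n)\to0$ for all $Z\in\mathcal B_\ell$, $t>0$ and $R$. When $\ell=0$ this follows directly from (2.8), with $\Xi_n=e^{t\rho Z}$.

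*Step 6. Conclusion.* Suppose that $\mathbb P_n(E_n,\ c_n(m)>\eta)$ does not tend to zero for some $\eta>0$. Consider the countably many variables
$$1_{E_n}\int_{|s|\le R}|h\circ\Xi_n-h|(u_n+\rho s)\,ds,\qquad\sup_{|s|\le R}|w_n(s)-\phi_{\Sigma(u_n)}(s)|,$$
indexed by $Z\in\mathcal B_\ell$, rational $t>0$ and integer $R$. Each tends to zero in probability. Along a subsequence, we can therefore select data sets $x_n\in E_n$ with $c_n(m)>\eta$ for which all of them tend to zero.

Extend $h$ by zero outside $\Theta$, and put $\tilde h_n(s)=h(u_n+\rho s)$. Along a further subsequence, $u_n\to u\in K$ and $\tilde h_n\to\tilde h$ weakly-$*$ in $L^\infty(\mathbb R^d)$. In the coordinate $s$, the map $\Xi_n$ converges locally in $C^1$ to translation by $tZ(u)$. Testing against compactly supported continuous functions shows that $\tilde h$ is invariant under this translation. The translations that preserve $\tilde h$ form a closed group, and $V_\ell(u)=\mathbb R^d$. So $\tilde h$ is constant.

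By Scheffé's lemma, $(f-I^n(f))w_n$ converges in $L^1$ to a function with integral zero. Thus $c_n(m)=\int\tilde h_n(f-I^n(f))w_n\to0$, a contradiction. Since $K$ can be chosen to make $\liminf_n\mathbb P_n(E_n)$ arbitrarily close to one, $c_n(m)=o_{\mathbb P_n}(1)$.

For $\ell=0$, the theorem follows from (2.1). For $\ell\ge1$, choose $\epsilon_n\to0$ so slowly that $c_n(\lceil\epsilon_nn^\ell\rceil)=o_{\mathbb P_n}(1)$ for each $f$ in a countable dense subset of the unit ball of $C_c(\mathbb R^d)$. By (2.1), stationarity and the tightness of $s_0$, the sequence $r_n=\lceil\epsilon_nn^\ell\rceil$ is an order. □

**Corollary 2.8.** *Suppose that the procedure is split along a family $\mathcal B_0$ of fields that are real analytic on $\Theta$. Then exactly one of the following holds.*

(a) *Almost every point of $\Theta$ has a neighbourhood on which some smooth $\varphi$ with $\nabla\varphi\ne0$ is degenerate.*

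(b) *Every Lipschitz function that is degenerate on a ball is constant there. The procedure is locally consistent if $d\le2$, and has an order $o(n^{d-2})$ if $d\ge3$.*

*Proof.* By analyticity, $V_0,\dots,V_d$ have constant ranks $d_0\le\dots\le d_d$ on an open set of full measure. If $d_k=d_{k+1}<d$ for some $k$, then $V_k$ is involutive there. The Frobenius theorem and Proposition 2.4(ii) give (a).

Otherwise the ranks increase strictly until they reach $d$. Distributions of rank at most one are involutive, so $d_0=d$ or $d_0\ge2$. Hence $V_\ell=\mathbb R^d$ almost everywhere for $\ell=\max\{d-2,0\}$. Proposition 2.4(i) and Theorem 2.7 give (b). □

### 2.4. A lower bound for the order

Proposition 2.6 of [9] derives degeneracy from an unusually accurate estimator based on the augmented data. We need a quantitative version in which the estimand depends on $u_n$.

**Proposition 2.9.** *Let $K\subset\Theta$ be a closed ball with centre $u^*$. Let $z_u$ $(u\in K)$ be polynomials of bounded degree whose coefficients are continuous in $u$, with $\nabla z_{u^*}(u^*)\ne0$. Suppose that statistics $v_n(x_n,y_n)$ satisfy*
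$$\mathbb E_n[(z_{u_n}(\theta_0)-v_n)^2;\ u_n\in K]\le\delta_n^2.$$
*Then every order satisfies $\liminf_nn\delta_n^2r_n>0$.*

*Proof.* If not, there are $M=M_n$ with $M/r_n\to\infty$ and $n\delta_n^2M\to0$ along a subsequence, to which we restrict. Write $z=z_{u_n}$. Since $1-\mathcal P^M\le M(1-\mathcal P)$,
$$\mathbb E_n[(z(\theta_M)-z(\theta_0))^2|x_n]\le2M\langle z,(1-\mathcal P)z\rangle\le2M\,\mathbb E_n[(z(\theta_0)-v_n)^2|x_n].$$
The second inequality holds because $\langle z,(1-\mathcal P)z\rangle$ is the mean of the conditional variance of $z(\theta_0)$ given $(x_n,y_n)$.

Put $e(u)=\nabla z_u(u)$. Taylor's formula and the bound on the fourth moment of $s_0$ give
$$\mathbb E_n[(e(u_n)\cdot(s_M-s_0))^2;\ u_n\in K]\to0.$$
Take $f(s)=\sin(e(u^*)\cdot s)$, and a ball $K_\epsilon\subset K$ about $u^*$ on which $|e(u)-e(u^*)|\le\epsilon$. On $\{u_n\in K_\epsilon\}$,
$$2(c_n(0)-c_n(M))=\mathbb E_n[(f(s_M)-f(s_0))^2|x_n]\le8\epsilon^2\,\mathbb E_n[|s_0|^2|x_n]+o_{\mathbb P_n}(1).$$

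By Assumption 2.1, $\mathbb E_n[|s_0|^2|x_n]=\operatorname{tr}\Sigma(u_n)+o_{\mathbb P_n}(1)$. Also $c_n(0)\ge c+o_{\mathbb P_n}(1)$ for some $c>0$ that does not depend on $\epsilon$. For small $\epsilon$ we therefore have $c_n(M)\ge c/2$ with probability bounded away from zero. By (2.1), $r_n$ is not an order. □

## 3. Application

### 3.1. Regression with vanishing noise

We return to (1.2), with $\Theta=(0,1)\times(1,2)\times(0,1)$, and put
$$X_1=\partial_a,\qquad X_2=\partial_\beta-a\,\partial_\alpha.$$
Since $[X_1,X_2]=-\partial_\alpha$, we have $V_1=\mathbb R^3$ everywhere.

**Proposition 3.1.** *For $2<\kappa<4$, Assumption 2.1 holds and the procedure (1.3) is split along $\{X_1,X_2\}$. Every Lipschitz function that is degenerate on a ball is constant there. The procedure has an order $o(n)$, and every order satisfies*
$$\liminf_n\,r_n/n^{4/\kappa-1}>0.$$

*Proof.* We first check Assumption 2.1. The observed model is a $2\times2$ table with positive cell probabilities. They are smooth near $\bar\Theta$, because $\alpha+\beta a\ge1$ on $\bar\Theta$.

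The probability of $\{U\le2\}$ depends only on $a$ and has a negative derivative. For fixed $a$, a nonzero change in $(\alpha,\beta)$ adds a nonzero affine function of $U$ to $W$. This function has a strict constant sign on $(a,2)$ or on $(2,\infty)$. It therefore changes the probability of $\{U\le2,W\le0\}$ or of $\{U>2,W\le0\}$, and the corresponding directional derivative is also nonzero. So $\theta\mapsto p_\theta$ is an injective immersion on $\bar\Theta$, and hence bi-Lipschitz.

Let $u_n=(\hat a,\hat\alpha,\hat\beta)$ minimize the distance from $p_u$ to the vector $\hat p$ of observed frequencies. Then $|u_n-\theta_0|\le C|\hat p-p_{\theta_0}|$, which gives the moment bounds. The image of $\Theta$ is open in the simplex, so $p_{u_n}=\hat p$ with probability tending to one. On that event the likelihood is proportional to $\exp(-n\,\mathrm{KL}(p_{u_n},p_\theta))$. Taylor's formula and the bound $\mathrm{KL}(p_u,p_\theta)\ge c|\theta-u|^2$ give the convergence of $w_n$.

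Next we check regularity. The square root of the density of $(U,W)$ is absolutely continuous along each flow, for almost every value of $(U,W)$. The scores along $X_1$ and $X_2$ are
$$1-(\kappa-3+2\zeta^2)/T\qquad\text{and}\qquad\zeta/T.$$
Their second moments are finite and do not depend on $\theta$, since $\mathbb E[T^{-2}]<\infty$ for $\kappa>2$. So both fields are regular. Proposition 2.4(i) and Theorem 2.7 give the claim on projections and the order $o(n)$.

For the lower bound, mark with $*$ the observation with the smallest $U^i$. Put
$$z_{u_n}(\theta)=\alpha+\beta\hat a,\qquad v_n=W_*+\hat\beta(\hat a-U_*).$$
Writing $\theta_0=(a,\alpha,\beta)$, we have
$$v_n-z_{u_n}(\theta_0)=(\hat\beta-\beta)(\hat a-a-T_*)+T_*^2\zeta_*.$$
Here $\zeta_*$ is standard normal and independent of $T_*$, and $\mathbb E_n[T_*^4]=O(n^{-4/\kappa})$. As $1/\kappa<1/2$, the right side is $O(n^{-2/\kappa})$ in $L^2$. Proposition 2.9 gives the lower bound.

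Finally, $(\theta_1,x_n,y_n)$ has the same law as $(\theta_0,x_n,y_n)$. So $z_{u_n}(\theta_1)-z_{u_n}(\theta_0)=O_{\mathbb P_n}(n^{-2/\kappa})$. Replacing $\hat a$ by $a$ in this difference costs $O_{\mathbb P_n}(1/n)$, and $V_0$ is the kernel of $d\alpha+a\,d\beta$. Hence $\Delta_n=O_{\mathbb P_n}(n^{-2/\kappa})$. Since $\kappa<4$, the procedure is split. □

### 3.2. Optimality of the order

We now show that Theorem 2.7 is sharp for every observed model and every bracket-generating family of fields.

**Theorem 3.2.** *Let the observed model satisfy Assumption 2.1, and let $\ell\ge1$. Suppose that $V_\ell=\mathbb R^d$ on $\bar\Theta$ and that $V_{\ell-1}\ne\mathbb R^d$ on a nonempty open subset of $\Theta$. For every positive sequence $b_n=o(n^\ell)$ there is an augmented model with the following properties.*

(i) *Its DA procedure is split along $\mathcal B_0$, with $\Delta_n=O_{\mathbb P_n}((\log n)^2/n)$.*

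(ii) *Every Lipschitz function that is degenerate on a ball is constant there.*

(iii) *Every order satisfies*
$$\limsup_n\frac{r_n}{b_n}=\infty,\qquad\liminf_n\frac{r_n(\log n)^{2\ell+2}}{n^\ell}>0.$$

Parts (i) and (ii) also show that the step size $1/n$ in Theorem 2.6 cannot be replaced by $(\log n)^2/n$.

*Proof.* Let $\mathsf d$ be the control distance of $\mathcal B_0=\{X_j\}$. This is the infimum of the durations of connecting paths with $\dot\gamma=\sum_ja_jX_j(\gamma)$ and $\sum_ja_j^2\le1$. Write $B(\theta,t)$ for its balls.

The fields are bracket-generating near $\bar\Theta$. The doubling theorem of Nagel, Stein and Wainger [15] therefore gives $C,t_0>0$ such that
$$0<|B(\theta,2t)|\le C|B(\theta,t/2)|\qquad(\theta\in\bar\Theta,\ 0<t\le t_0).$$

Put $\chi_{t,\theta}(v)=(1-\mathsf d(\theta,v)/t)_+$, and let $N_{t,\theta}$ be the law with density $\chi_{t,\theta}^2/\|\chi_{t,\theta}\|_2^2$. If $\mathsf d(\theta,\theta')\le t$, then $\chi_{t,\theta}-\chi_{t,\theta'}$ is bounded in absolute value by $\mathsf d(\theta,\theta')/t$ and vanishes outside $B(\theta,2t)$. Moreover $\chi_{t,\theta}\ge1/2$ on $B(\theta,t/2)$. Hence
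$$H(N_{t,\theta},N_{t,\theta'})\le C\,\mathsf d(\theta,\theta')/t.\tag{3.1}$$
For $\mathsf d(\theta,\theta')>t$ this bound is trivial.

Choose an increasing sequence $n_k$ with $b_{n_k}/n_k^\ell\le2^{-k(2\ell+3)}$. For $0<\xi<1$ define
$$\psi(\xi)=\frac1{\log(e/\xi)}+\sum_{k\ge1}2^{-k}\min\{n_k\xi,(n_k\xi)^{-1}\}^{1/4},\qquad T(\xi)=\frac{t_0\sqrt\xi}{2\psi(\xi)}.$$
Then $T\le t_0$. Minkowski's inequality gives $\psi\in L^2(d\xi/\xi)$, so $\int_0^1T(\xi)^{-2}d\xi<\infty$.

The latent variable is $y=(\xi,\vartheta)$, independent of $x$ given $\theta$, where $\xi$ is uniform on $(0,1)$ and $\vartheta\,|\,\xi,\theta\sim N_{T(\xi),\theta}$. Thus $\vartheta$ is a noisy copy of $\theta$ with random precision. By (3.1),
$$H^2(Q_\theta,Q_{\theta'})\le C|\theta-\theta'|^2+C\,\mathsf d(\theta,\theta')^2.$$
Since $\mathsf d(\theta,e^{tX_j}\theta)\le|t|$, each $X_j$ is regular. Proposition 2.4(i) gives (ii).

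Mark with $*$ the observation with the smallest $\xi^i$, and put $T_*=T(\xi_*)$. The positive moments of $n\xi_*$ are bounded in $n$. Keeping a single term of $\psi$, we obtain for each $q\ge1$
$$\mathbb E_n[T_*^q]\le C_q(\log n)^qn^{-q/2}\quad(n\ge2),\qquad\mathbb E_{n_k}[T_*^q]\le C_q2^{kq}n_k^{-q/2}.\tag{3.2}$$

Both $\theta_0$ and $\theta_1$ are almost surely within control distance $T_*$ of $\vartheta_*$. A control path of duration $t$ from $\theta$ ends within $Ct^2$ of $\theta+V_0(\theta)$. So $\Delta_n\le CT_*^2$, and (3.2) gives (i).

Ranks are lower semicontinuous. Hence there is an open set on which $V_0,\dots,V_{\ell-1}$ have constant ranks and $V_{\ell-1}\ne\mathbb R^d$. Take the ball $K$ and the polynomials $z_u$ of Lemma A.1 there, and put $v_n=z_{u_n}(\vartheta_*)$ on $\{u_n\in K\}$. Integrating (A.1) along a control path from $\theta_0$ to $\vartheta_*$ gives
$$|v_n-z_{u_n}(\theta_0)|\le CT_*\bigl(|\theta_0-u_n|+T_*\bigr)^\ell.$$
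By Young's inequality and Assumption 2.1, Proposition 2.9 applies with
$$\delta_n^2=C\bigl(\mathbb E_n[T_*^{2\ell+2}]+n^{-\ell-1}\bigr).$$

The first bound in (3.2) yields $r_n\ge c\,n^\ell/(\log n)^{2\ell+2}$ for large $n$. The second yields $r_{n_k}\ge c\,2^{-k(2\ell+2)}n_k^\ell\ge c\,2^kb_{n_k}$ for large $k$. This proves (iii). □

**Example 3.3.** For $d\ge3$, take
$$X_1=\partial_1,\qquad X_2=\partial_2+\theta_{(1)}\partial_3+\dots+\theta_{(1)}^{d-2}\partial_d,$$
where $\theta_{(1)}$ is the first coordinate. The derivatives of $X_2$ with respect to $\theta_{(1)}$ commute with one another. So $\dim V_k=k+2$ for $k\le d-2$, and Theorem 3.2 applies with $\ell=d-2$. As observed model we may take a saturated multinomial model, which satisfies Assumption 2.1 by the argument of Section 3.1. Hence the bound $o(n^{d-2})$ in Corollary 2.8 is optimal in every dimension $d\ge3$.

The exponent counts rounds of brackets, which can be far fewer than their length. On the unipotent upper triangular $N\times N$ matrices, take the left-invariant fields of the first superdiagonal. Brackets of length $N-1$ are needed to span all directions. But $V_k$ consists of the first $2^k$ superdiagonals, so $\ell=\lceil\log_2(N-1)\rceil$.

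## 4. Final remark

A search for degenerate projections is certain to succeed locally in the situation of Theorem 2.6, where the augmented data determine the non-regular directions to within $1/n$. With slightly milder non-regularity it can fail, even though the procedure is polynomially slow. We close with two comments on the scope of this conclusion.

(1) The failure is hidden from projections chosen before the data are seen, with probabilities averaged over the prior as in [9]. It is not hidden from projections that depend on the data. In (1.2), the chain freezes $\alpha+\beta\hat a$, although neither $\alpha$ nor $\alpha+\beta a$ is degenerate. This suggests monitoring linear combinations estimated from the output.

(2) Our bounds concern stationary averages of bounded continuous functions of the local parameter. They do not give a lower bound on the spectral gap or control an arbitrary initial state. Corollary 2.8 is proved only for procedures split along analytic fields, whereas Theorem 2.7 needs neither condition.

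## Appendix A. Approximate first integrals

The following is an approximate Frobenius theorem, of a kind familiar from approximate feedback linearization [10]. We prove the form used in Section 3.2.

**Lemma A.1.** *Let $\ell\ge1$. Suppose that $V_0,\dots,V_{\ell-1}$ have constant ranks near $u^*\in\Theta$ and that $V_{\ell-1}(u^*)\ne\mathbb R^d$. Then there are a closed ball $K\subset\Theta$ about $u^*$ and polynomials $z_u$ of degree at most $\ell$, with coefficients smooth in $u\in K$, such that $\nabla z_{u^*}(u^*)\ne0$ and*
$$|Xz_u(\theta)|\le C|\theta-u|^\ell\qquad(X\in\mathcal B_0,\ u\in K,\ \theta\in\mathbb R^d).\tag{A.1}$$

*Proof.* Let $\mathcal I_k$ be the space of smooth one-forms near $u^*$ that annihilate $V_k$. Brackets of sections of $V_k$ lie in $V_{k+1}$. Cartan's formula therefore shows that $d\omega$ vanishes on $V_k\times V_k$ whenever $\omega\in\mathcal I_{k+1}$.

Choose $\omega_0\in\mathcal I_{\ell-1}$ with $\omega_0(u^*)\ne0$. For $j=0,\dots,\ell-1$ we construct $\omega_j\in\mathcal I_{\ell-1-j}$, depending smoothly on $u$, such that
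$$\omega_j(u)=\omega_0(u),\qquad d\omega_j=O(|\theta-u|^j).$$
The case $j=0$ holds already. Suppose that $\omega_j$ is given with $j\le\ell-2$, and put $k=\ell-2-j$ and $L=V_k(u)$.

Let $\Omega$ be the homogeneous Taylor term of degree $j$ of $d\omega_j$ at $u$. It is closed. Taking the leading term in the identity $d\omega_j|_{V_k\times V_k}=0$ shows that $\Omega$ vanishes on $L\times L$ at every point. The radial homotopy formula gives a one-form $\eta$, with homogeneous coefficients of degree $j+1$, such that $d\eta=\Omega$.

Write $\theta-u=(s,t)\in L\oplus L^\perp$. The restriction of $\eta$ to each plane $t=\text{const}$ is closed. So, with
$$G(s,t)=\int_0^1\eta(\tau s,t)[s]\,d\tau,$$
the form $\eta'=\eta-dG$ annihilates $L$ at every point. Its coefficients are homogeneous of degree $j+1$, and $d\eta'=\Omega$.

Let $\Pi(\theta)$ be the orthogonal projection onto the annihilator of $V_k(\theta)$, and set
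$$\omega_{j+1}=\omega_j-\Pi\eta'\in\mathcal I_k.$$
We have $\Pi\eta'-\eta'=(\Pi(\theta)-\Pi(u))\eta'=O(|\theta-u|^{j+2})$. Hence $d\omega_{j+1}=O(|\theta-u|^{j+1})$, and $\omega_{j+1}(u)=\omega_j(u)$. All these operations are smooth in $u$, which completes the induction.

The Taylor polynomial of degree $\ell-1$ of $\omega_{\ell-1}$ at $u$ is closed. It therefore equals $dz_u$ for a polynomial $z_u$ with $z_u(u)=0$, and $dz_u(u)=\omega_0(u)$. Since $\omega_{\ell-1}(X)=0$ for $X\in\mathcal B_0$, the function $Xz_u$ vanishes to order $\ell$ at $u$. It is smooth in $(u,\theta)$ and is supported in the support of $X$. Taylor's formula gives (A.1). □
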